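\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\DeclareMathOperator{\aff}{aff}

\title[Finite Convergence of RLT]{Finite Convergence of the Reformulation-Linearization Technique for Disjointly Constrained Multilinear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The reformulation-linearization technique is the standard hierarchy of linear relaxations for maximizing a multilinear function on a product of polytopes. We settle the question of its finite convergence, which was open even for bilinear programs. If the facet hyperplanes of each polytope are in general position, as they are for generic right-hand sides, then some level is exact for all objective functions at once: it yields the convex hull. If one polytope is not simple, then such a level exists precisely when all the others are products of simplices, and adding sums of squares does not change this. For a fixed objective function we give a necessary and sufficient condition for finite convergence. The error at level $k$ is always $O(k^{-2})$, and this order is attained.

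We apply the results to polytope containment and to constrained games.
\end{abstract}

\maketitle

\section{Introduction}

Let $l\ge2$, let $P_i\subseteq\R^{d_i}$, $i=1,\ldots,l$, be polytopes given by linear inequalities, and let $f(x_1,\ldots,x_l)$ be \emph{multilinear}, that is, affine in each block $x_i\in\R^{d_i}$. We study the disjointly constrained multilinear program
\begin{equation}\label{eq:mlp}
 f^*:=\max\{f(x_1,\ldots,x_l)\ |\ (x_1,\ldots,x_l)\in \P:=P_1\times\cdots\times P_l\}.
\end{equation}
The problem is NP-hard already in the bilinear case $l=2$.

Kellner~\cite{kellner}, extending work with Theobald~\cite{kt}, asked what the multilinear structure implies for the convergence of relaxation hierarchies. He proved that the semidefinite hierarchy based on Putinar's theorem converges in finitely many steps if \eqref{eq:mlp} has finitely many optimal solutions. Some hypothesis on $f$ is needed, since finite convergence fails for $f=-xy$ on the unit square; cf.~\cite{baldi,dkl}.

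The classical hierarchy for \eqref{eq:mlp} is the \emph{reformulation-linearization technique} (RLT) \cite{sa,sal}. Its $k$-th level multiplies up to $k$ constraints and linearizes the result, so it is a linear program. It converges asymptotically by Handelman's theorem~\cite{handelman}, but for general polynomials it does not converge finitely~\cite{lasserre}. For bilinear programs it is exact at a finite level if one polytope is a product of simplices; see \cite[Remark 1]{tawar}. Tawarmalani~\cite{tawar} records that finite convergence is not known for general bilinear programs, and he constructs a different, finite hierarchy from rational functions.

We answer this question. If the facet hyperplanes of each $P_i$ are in general position, then one level of RLT solves \eqref{eq:mlp} for \emph{every} $f$. Thus the genericity assumption moves from the objective function to the right-hand sides, and linear programs achieve what the semidefinite hierarchy cannot achieve even on a square. Without general position the statement is false, already in five variables. The obstruction can sit at a point outside $\P$ where facet hyperplanes meet, and it also defeats the semidefinite hierarchy based on Schm\"udgen's theorem. Finally, the error of RLT at level $k$ is $O(k^{-2})$ for every multilinear program. For comparison, the bound for general polynomials on a cube is $O(k^{-1})$ \cite{dkl}.

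The closest earlier results concern a single polytope. Aubrun, M\"uller-Hermes and Pl\'avala~\cite{amp} showed that a one-sided version of the hierarchy terminates against every convex cone if and only if the polytope is a product of simplices. Winter and Baumbach~\cite{wb} showed that these are also the only polytopes with polynomial barycentric coordinates. So exactness in general position cannot come from barycentric coordinates. We derive it from a local-global principle, which builds on the order ideal methods of Handelman~\cite{handelman} and of Burgdorf, Scheiderer and Schweighofer~\cite{bss}.

Section~\ref{sec:geo} contains the polyhedral geometry that we need. In Section~\ref{sec:main} we define the hierarchy and state and prove the main results. Section~\ref{sec:apps} treats containment problems and games.

\section{Multilinear Programming and Facet Hyperplanes}\label{sec:geo}

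After eliminating equations and redundant inequalities and rescaling, we may assume the following.

\begin{assum}
Each $P_i$ has dimension $d_i\ge1$ and is given by one affine inequality $g\ge 0$ per facet. These functions $g$, the \emph{facet forms} of $P_i$, sum to $1$.
\end{assum}

The normalization is possible because the facet normals of a polytope have a strictly positive linear dependence. A form is \emph{active} at a point, inside the polytope or not, if it vanishes there. For a nonempty face $G$ of a polytope $P$, the affine hull $\aff G$ is the common zero set of the forms vanishing on $G$. We denote the sum of these forms by $g_G$, and we put $\aff\emptyset=\emptyset$.

Let $a$ be an affine function that is nonnegative on $P$. We use two standard facts.
\begin{enumerate}
\item[(A)] If an affine function $b$ vanishes at all zeros of $a$ in $P$, then $|b|\le Ca$ on $P$ for some $C$. It suffices to check this at the vertices.
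\item[(B)] By Farkas' Lemma, $a$ is a nonnegative combination of facet forms. If its zero set in $P$ is the nonempty face $G$, then by (A) it is a strictly positive combination of the forms vanishing on $G$.
\end{enumerate}

Write $Z$ for the set of optimal solutions to \eqref{eq:mlp}. If $f$ is maximal at a relative interior point of a face of $\P$, then varying one block at a time shows that $f$ is constant on that face. Hence $Z$ is a union of faces, the \emph{optimal faces}; see~\cite{kellner}.

We call a polytope \emph{nondegenerate} if at every point of the ambient space the active forms have linearly independent normals. Simplicity is the same requirement for points of the polytope only. Polygons and products of simplices are nondegenerate. So is $\{x\,|\,Ax\le b\}$ for every $b$ outside finitely many hyperplanes depending on $A$.

We call a polytope \emph{join-closed} if for any two faces $H,H'$ whose affine hulls meet, $\aff(H\cup H')$ is the affine hull of a face. Below, a \emph{circuit} is a minimal linearly dependent set of vectors.

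\begin{lemma}\label{lem:join}
Nondegenerate polytopes are join-closed, and join-closed polytopes are simple. More precisely, if $w$ is a nonsimple vertex, then there are faces $H,H'\ni w$ such that $\aff(H\cup H')$ is not the affine hull of a face.
\end{lemma}

\begin{proof}
In a nondegenerate polytope, the forms active at a common point of $\aff H$ and $\aff H'$ are part of an affine coordinate system. So $\aff(H\cup H')$ is cut out by the forms vanishing on both faces. These forms also cut out the affine hull of the smallest face containing $H\cup H'$.

The edge directions at a nonsimple vertex $w$ contain a circuit, which we scale to $\sum_{i\in I}r_i=\sum_{j\in J}r_j$ with $I\cap J=\emptyset$. They are extreme rays of a pointed cone, so $|I|,|J|\ge2$. If the last claim were false, then by induction the edges indexed by $I$ would span the affine hull of a face. By the displayed relation, this face contains the edges indexed by $J$. Then $I\cup\{j\}$ is dependent for $j\in J$, contradicting minimality.
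\end{proof}

The next lemma is a form of the characterization of products of simplices in~\cite{amp}. We include a proof.

\begin{lemma}\label{lem:meet}
If $P$ is not affinely equivalent to a product of simplices, then it has faces $G,G'$ with $\aff G\cap\aff G'\ne\aff(G\cap G')$. If $v$ is a nonsimple vertex, one can choose $G,G'\ni v$.
\end{lemma}

\begin{proof}
Suppose that there are no such faces. By induction, every intersection of facet hyperplanes is then the affine hull of the intersection of the corresponding facets. A circuit $D$ of facet normals gives an identity $\sum_{j\in D}c_jg_j=\kappa$ with $\kappa\in\R$ and all $c_j\ne0$.

Assume $\kappa=0$. The sets $I=\{i\,|\,c_i>0\}$ and $J=D\setminus I$ have at least two elements each, by full dimension and irredundancy. For $j\in J$, the form $g_j$ vanishes on the face $\{x\in P\,|\,g_i(x)=0,\ i\in I\}$. Hence it vanishes on the nonempty affine space $\{g_i=0,\ i\in I\}$. So the normals in $I\cup\{j\}$ are dependent, a contradiction. Applied to the forms active at a nonsimple vertex $v$, this argument uses only faces through $v$, which proves the second claim.

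Thus we may assume $\kappa>0$. For $j\in D$, the forms in $D\setminus\{j\}$ have a common zero, hence a common zero in $P$. Evaluating there gives $c_j>0$. So in every circuit all coefficients have the same sign.

Suppose that two distinct circuits $D,D'$ share an index $j$. Scale their coefficient vectors $c,c'\ge0$ so that $c_j=c'_j$. The dependence $c-c'$ has a positive entry, and like every dependence it is a sum of circuit vectors conforming to its signs. One of these is supported where $c-c'>0$, hence in $D\setminus\{j\}$. This is impossible.

So the circuits are pairwise disjoint. They cover all normals, since the normals sum to zero. As they span all dependences, the space of normals is the direct sum of their spans. Therefore $P$ is a product with one simplex for each circuit.
\end{proof}

\section{A Linear Hierarchy Based on Products of Constraints}\label{sec:main}

By a \emph{product} we mean a product of facet forms of $P_1,\ldots,P_l$. Repetitions are allowed, and the empty product is $1$. Let $S_k$ be the convex cone generated by the products of degree at most $k$, and let $S=\bigcup_kS_k$. By (B), redundant inequalities would not enlarge $S_k$. For $k\ge l$, the $k$-th RLT bound is
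\begin{equation}\label{eq:rlt}
 f_k:=\min\{\lambda\ |\ \lambda-f\in S_k\}\ \ge\ f^*.
\end{equation}
The dual linear program maximizes $L(f)$ over all linear functionals $L$ with $L(1)=1$ that are nonnegative on these products. This is the usual form of RLT. As $S_k$ is closed, the hierarchy converges finitely for $f$ if and only if $f^*-f\in S$.

We call the hierarchy \emph{exact on $\P$} if there is a $k$ with $f_k=f^*$ for all multilinear $f$. By duality, this says that the $k$-th relaxation projects onto the convex hull of $\{(1,x_1)\otimes\cdots\otimes(1,x_l)\,|\,x\in\P\}$. The multilinear functions nonnegative on $\P$ form a polyhedral cone, with one inequality for each vertex. Hence exactness is equivalent to finite convergence for every $f$, and it suffices to check the finitely many extreme rays.

Allowing sums of squares as coefficients of the products, with all terms of degree at most $k$, gives the \emph{Schm\"udgen hierarchy}. It contains all certificates of \eqref{eq:rlt} and of the hierarchy in~\cite{kellner}. Its cones are closed as well, because $\P$ has interior points~\cite{ps}.

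The main result is the following.

\begin{thm}\label{thm:main}
Let $P_1,\ldots,P_l$ be polytopes.
\begin{enumerate}
\item If all $P_i$ are nondegenerate, then the hierarchy is exact on $\P$. This remains true if one of them is only join-closed.
\item Suppose that some $P_i$ is not join-closed, for instance not simple. Then the hierarchy is exact on $\P$ if and only if all other $P_j$ are affinely equivalent to products of simplices. If they are not, there is an $f$ for which even the Schm\"udgen hierarchy does not converge finitely.
\item There is a constant $C=C(\P)$ such that
\[ f_k-f^*\le C\,(f^*-\min\nolimits_\P f)\,k^{-2}\]
for all multilinear $f$ and all $k\ge l$. If two of the $P_i$ are not simple, then $f_k-f^*\ge ck^{-2}$ for some $f$ and some $c>0$.
\end{enumerate}
\end{thm}

The second theorem concerns a fixed objective function. Let $I_Z$ be the ideal generated by the products that vanish on $Z$. For $l=2$, the \emph{critical face} of $(v,w)\in Z$ is $\{x\,|\,(x,w)\in Z\}\times\{y\,|\,(v,y)\in Z\}$.

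\begin{thm}\label{thm:fixed}
Let $f$ be multilinear and $F=f^*-f$.
\begin{enumerate}
\item Suppose that at most one $P_i$ is not simple. Then $f_k-f^*=O(\rho^k)$ for some $\rho<1$, and the convergence is finite if and only if $F\in I_Z$.
\item If $Z$ is finite, then the convergence is finite, for arbitrary polytopes.
\item Let $l=2$. Suppose that on each critical face $F$ coincides with a nonnegative combination of products $gh$, where $g$ and $h$ are facet forms of $P_1$ and $P_2$, respectively. Then $f_k-f^*=O(\rho^k)$ for some $\rho<1$. Otherwise $f_k-f^*=\Theta(k^{-2})$.
\end{enumerate}
\end{thm}

Parts (1) and (2) of Theorem~\ref{thm:main} leave only the case that all $P_i$ are join-closed and at least two are degenerate. Then all $P_i$ are simple, and Theorem~\ref{thm:fixed}(1) decides exactness by finitely many ideal membership tests. Theorem~\ref{thm:fixed}(2) is the linear counterpart of Kellner's theorem and is close to the results on polytopes in~\cite{handelman,bss}. A criterion without any hypothesis is given in Theorem~\ref{thm:nns}.

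\subsection{A Nichtnegativstellensatz}
Our starting point is the strictly positive case.

\begin{prop}[Handelman~\cite{handelman}]\label{prop:handelman}
Every polynomial that is strictly positive on $\P$ lies in $S$.
\end{prop}

For any point $z$, let $\omega_z$ be the product of all forms that are not active at $z$. The \emph{active part} at $z$ of a product is the product of its active factors. For $z\in\P$ put
\[
 S^z:=\Big\{\sum\nolimits_ju_j\mu_j\ \Big|\ \mu_j\text{ products},\ u_j\in\R[x],\ u_j(z)>0\Big\}.
\]
This set contains $S$ and is closed under sums and products.

Call an ideal $J$ \emph{$z$-convex} if $p,q\in S^z$ and $p+q\in J$ imply $p\in J$. Such an ideal satisfies
\begin{equation}\label{eq:cancel}
 p\in S^z,\quad u(z)>0,\quad up\in J\quad\Longrightarrow\quad p\in J,
\end{equation}
because $up=cp+(u-c)p$ with $0<c<u(z)$. For $F\in S^z$ define
\[
 D^z:=\{p\in\R[x]\ |\ F\pm\varepsilon p\in S^z\text{ for some }\varepsilon>0\}.
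\]
If $F\in S^z$ for all $z\in\P$, call a product \emph{admissible} if it lies in every $D^z$. Admissible products vanish at all zeros of $F$ in $\P$.

\begin{thm}\label{thm:nns}
A polynomial $F$ lies in $S$ if and only if
\begin{enumerate}
\item[(L)] $F\in S^z$ for all $z\in\P$, and
\item[(G)] $F$ lies in the ideal generated by the admissible products.
\end{enumerate}
Condition \textup{(L)} alone implies that $F+\rho^k\in S_k$ for some $\rho<1$ and all large $k$.
\end{thm}

The proof needs two lemmas.

\begin{lemma}\label{lem:D}
Let $F\in S^z$. Then $D^z$ is the smallest $z$-convex ideal containing $F$. It is generated by products of forms active at $z$.
\end{lemma}

\begin{proof}
Clearly $D^z$ is a vector space containing $F$. If $F\pm\varepsilon p\in S^z$ and $|q(z)|<c$, then
\[
 2(cF\pm\varepsilon pq)=(c\pm q)(F+\varepsilon p)+(c\mp q)(F-\varepsilon p)\in S^z .
\]
So $D^z$ is an ideal. It is $z$-convex because $F-\varepsilon p=F-\varepsilon(p+q)+\varepsilon q$.

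Now let $J\ni F$ be any $z$-convex ideal and let $F\pm\varepsilon p\in S^z$. These two elements sum to $2F$. By convexity and \eqref{eq:cancel}, $J$ contains the active parts of all products in their representations. These active parts generate an ideal containing $p$. This proves minimality, and taking $J=D^z$ proves the last claim.
\end{proof}

\begin{lemma}\label{lem:spread}
Assume \textup{(L)}. If a product $\mu$ lies in $D^z$, then $\omega_z^N\mu$ is admissible for some $N$.
\end{lemma}

\begin{proof}
Let $y,z'\in\P$ be such that every form active at $y$ is active at $z'$. Choose finitely many generators of $D^{z'}$ as in Lemma~\ref{lem:D}, and let $J$ be the ideal generated by their active parts at $y$. Then $\omega_y^NJ\subseteq D^{z'}\subseteq J$ for some $N$, and $J$ is homogeneous in coordinates centered at $y$.

We claim that $J$ is $y$-convex. Let $\sum_ju_j\mu_j\in J$, where $u_j(y)>0$ and the $\mu_j$ are products of forms active at $y$. It suffices to show that all $\mu_j$ lie in $J$. Delete the terms with $\mu_j\in J$ and suppose that some terms remain. Let $\delta$ be the least degree of a remaining $\mu_j$. By homogeneity, $\sum_{\deg\mu_j=\delta}u_j(y)\mu_j\in J$. Multiplying by $\omega_y^N$ and using $z'$-convexity gives $\omega_y^N\mu_j\in D^{z'}\subseteq J$ for these $j$. Taking lowest homogeneous parts gives $\mu_j\in J$, a contradiction.

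By Lemma~\ref{lem:D} we get $D^y\subseteq J$, and so
\begin{equation}\label{eq:transfer}
 \omega_y^ND^y\subseteq D^{z'}.
\end{equation}
If $y$ and $z'$ have the same active forms, then $J=D^{z'}$, and $D^y=D^{z'}$ by symmetry. Hence there are only finitely many ideals $D^{z'}$, and we may treat one arbitrary $z'\in\P$ at a time.

Put $y=(1-\tau)z+\tau z'$ with small $\tau>0$. The forms active at $y$ are those active at both $z$ and $z'$. The coefficients in the representations of $F\pm\varepsilon\mu\in S^z$ remain positive at $y$, so $\mu\in D^y$. By \eqref{eq:transfer}, $\omega_y^N\mu\in D^{z'}$. The quotient $\omega_y/\omega_z$ is positive at $z'$, so \eqref{eq:cancel} gives $\omega_z^N\mu\in D^{z'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nns}]
If $F$ is a positive combination of products, then (L) holds, and these products are admissible by convexity of the ideals $D^z$.

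Conversely, assume (L). By Dickson's Lemma, there are admissible products $\mu_1,\ldots,\mu_r$ such that every admissible product is divisible by one of them. For $z\in\P$ we have $\sum_i\mu_i\in D^z$, so
\[
 F=\varepsilon\sum\nolimits_i\mu_i+\sum\nolimits_ju_j\nu_j
\]
with $\varepsilon>0$, products $\nu_j$ and $u_j(z)>0$. Each $\nu_j$ lies in $D^z$. By Lemma~\ref{lem:spread}, $\omega_z^N\nu_j$ equals some $\mu_i$ times a product if $N=N_z$ is large. Therefore
\[
 \omega_z^{N_z}F=\sum\nolimits_ib^z_i\mu_i\quad\text{with }b_i^z\in\R[x],\ b_i^z(z)>0 .
\]
The polynomials $\omega_z$ and $b_i^z$ are positive in a neighborhood of $z$. Cover $\P$ by finitely many of these neighborhoods, and approximate a subordinate continuous partition of unity uniformly by polynomials. Combining the identities with these polynomials as weights gives
\begin{equation}\label{eq:uF}
 uF=\sum\nolimits_ib_i\mu_i\quad\text{with }u,b_1,\ldots,b_r\text{ strictly positive on }\P.
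\end{equation}

If (G) holds, write $F=\sum_ic_i\mu_i$ with $c_i\in\R[x]$. For every polynomial $q$,
\[
 F=quF+(1-qu)F=\sum\nolimits_i\big(qb_i+(1-qu)c_i\big)\mu_i .
\]
If $q$ is close enough to $1/u$ on $\P$, then all coefficients are strictly positive on $\P$. Proposition~\ref{prop:handelman} gives $F\in S$.

For the last claim, scale \eqref{eq:uF} so that $v:=1-u$ satisfies $0<v<\theta<1$ on $\P$ for some constant $\theta$. Then $uF$, $v$, $\theta-v$ and $F+1$ lie in $S$. Hence
\[
 F+\theta^n=(1+v+\cdots+v^{n-1})uF+v^n(F+1)+(\theta^n-v^n)\in S_{Cn},
\]
with $C$ independent of $n$.
\end{proof}

\subsection{Finite convergence}
From now on $F=f^*-f$. We first use multilinearity to verify (L) and to identify the admissible products.

\begin{proof}[Proof of Theorem~\ref{thm:fixed} (1)]
Let $P_2,\ldots,P_l$ be simple and let $z\in\P$. By Theorem~\ref{thm:nns} it suffices to show that $F\in S^z$ and that every product vanishing on $Z$ lies in $D^z$.

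For $i\ge2$, extend the forms $h_j$ of $P_i$ active at $z_i$ to affine coordinates $(h,t)$ centered at $z_i$. For small $\eta>0$, the simplex
\[
 \Delta_i=\Big\{h_j\ge0,\ t_j\ge-\eta,\ \sum h_j+\sum t_j\le\eta\Big\}
\]
lies in $P_i$. Its barycentric coordinates are positive multiples of the $h_j$, together with functions that are positive at $z_i$. Expanding $F$ in these coordinates gives
\[
 F=\sum\nolimits_wu_w\,\nu_w\,F(x_1,w).
\]
Here $w$ runs over the vertices of $\Delta=\Delta_2\times\cdots\times\Delta_l$, we have $u_w(z)>0$, and $\nu_w$ is the product of those active forms of $P_2,\ldots,P_l$ that do not vanish at $w$. By (B), $F(x_1,w)\in S$. Thus $F\in S^z$, and $\nu_wF(x_1,w)\in D^z$ by convexity and \eqref{eq:cancel}.

Let $\mu=\mu_1(x_1)\mu'(x_2,\ldots,x_l)$ be a product vanishing on $Z$. Let $\Delta'$ be the face of $\Delta$ cut out by those active forms of $P_2,\ldots,P_l$ that do not divide $\mu'$. No factor of $\mu'$ vanishes identically on $\Delta'$. For each vertex $w$ of $\Delta'$, the product $\nu_w$ divides $\mu'$. Hence $\mu'a\in D^z$, where $a(x_1)$ is the sum of $F(x_1,w)$ over these vertices.

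Let $G$ be the zero set of $a$ in $P_1$. Then $G\times\Delta'\subseteq Z$, so $\mu_1$ vanishes on $G$. Let $g$ be a factor of $\mu_1$ vanishing on $G$, or $g=1$ if $G=\emptyset$. By (A) and (B), $a-\varepsilon g\in S$ for some $\varepsilon>0$. Convexity gives $\mu'g\in D^z$, and so $\mu\in D^z$.
\end{proof}

Membership in $I_Z$ can also be checked pointwise, but now points outside $\P$ matter.

\begin{lemma}\label{lem:ideal}
For $z\in\R^{d_1+\cdots+d_l}$, let $I_z$ be the ideal generated by the products that vanish on all optimal faces whose affine hull contains $z$. If $F\in I_z$ for all $z$, then $F\in I_Z$.
\end{lemma}

\begin{proof}
The product $\omega_z$ vanishes on every face whose affine hull misses $z$. Hence $\omega_zF\in I_Z$ for all $z$. The forms vanishing at a complex point $\xi+\mathrm i\xi'$ are exactly those vanishing at $\xi+\tau\xi'$ for generic real $\tau$. So the polynomials $\omega_z$ have no common complex zero. By Hilbert's Nullstellensatz they generate the unit ideal.
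\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (1)]
Let $P_1$ be join-closed and $P_2,\ldots,P_l$ nondegenerate. All are simple by Lemma~\ref{lem:join}. By Theorem~\ref{thm:fixed}(1) and Lemma~\ref{lem:ideal}, it suffices to prove $F\in I_z$ for every $f$ and every $z$.

Let $G_s\times H_s$, $s\in\Sigma$, be the optimal faces whose affine hull contains $z$, where $G_s\subseteq P_1$ and $H_s\subseteq P_2\times\cdots\times P_l$. By nondegeneracy, the forms of $P_2,\ldots,P_l$ active at $z$ extend to affine coordinates $y$ on $\R^{d_2+\cdots+d_l}$. Each $\aff H_s$ is the coordinate subspace cut out by some of these forms. Write
\[
 F=\sum\nolimits_\alpha a_\alpha(x_1)\,y^\alpha
\]
with affine functions $a_\alpha$. We show that each term lies in $I_z$.

Let $\nu_\alpha$ be the product of those factors of $y^\alpha$ that are active facet forms. Let $\Sigma_\alpha$ be the set of $s\in\Sigma$ for which $\nu_\alpha$ does not vanish on $H_s$. If $\Sigma_\alpha=\emptyset$, then $\nu_\alpha\in I_z$.

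Otherwise let $s\in\Sigma_\alpha$. The monomials in $y$ that do not vanish on $\aff H_s$ are linearly independent there, and $F$ vanishes on $G_s\times\aff H_s$. So $a_\alpha$ vanishes on $G_s$. All the spaces $\aff G_s$ contain $z_1$. Since $P_1$ is join-closed, induction shows that $\bigcup_{s\in\Sigma_\alpha}G_s$ has the same affine hull as some face $G$. Therefore $a_\alpha$ is a linear combination of forms $g$ vanishing on $G$, and each $g\nu_\alpha$ lies in $I_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed} (2)]
At points $z\in\P\setminus Z$ we have $F\in S^z$ and $D^z=\R[x]$. Also $I_z=\R[x]$ for every $z\notin Z$.

Let $z\in Z$. Then $z$ is a vertex, and $F$ is affine and nonzero along each edge at $z$. So the linear part of $F$ at $z$ is a strictly positive combination of all active forms. These forms generate the maximal ideal of $z$. Hence $F=\sum_gu_gg$, summed over the active forms, with all $u_g(z)>0$. It follows that $F\in S^z$, that $F\in I_z$, and that $D^z$ contains all products vanishing at $z$. Now apply Lemma~\ref{lem:ideal} and Theorem~\ref{thm:nns}.
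\end{proof}

\subsection{The obstruction}

\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
Suppose that all $P_j$ with $j\ne i$ are products of simplices. As is well known, expanding $F$ in their barycentric coordinates writes it as a sum of products times affine functions nonnegative on $P_i$. So $F\in S$ by (B).

For the converse we may assume $l=2$, since further blocks can be fixed at interior points in any certificate. Write $(x,y)$ for the variables. Let $P_1$ not be a product of simplices, and let $P_2$ not be join-closed.

By Lemma~\ref{lem:meet}, there are faces $G,G'$ of $P_1$, a point $x^0\in\aff G\cap\aff G'$, and an affine function $a$ that vanishes on $G\cap G'$ and has $a(x^0)=1$. Let $H,H'$ be faces of $P_2$ violating the join condition, let $y^0\in\aff H\cap\aff H'$, and let $H''$ be the smallest face containing both. There are an affine function $b$ vanishing on $H\cup H'$ and a point $y^1\in\aff H''$ with $b(y^1)=1$. Define
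\begin{equation}\label{eq:bad}
 F(x,y)=g_G(x)\,g_{H'}(y)+g_{G'}(x)\,g_H(y)+\varepsilon\,a(x)\,b(y).
\end{equation}
By (A), we have $|a|\le C(g_G+g_{G'})$ on $P_1$ and $|b|\le C\min\{g_H,g_{H'}\}$ on $P_2$. So $F\ge0$ on $\P$ for small $\varepsilon>0$. Moreover, $F$ vanishes on $G\times H$ and on $G'\times H'$. Thus $f=-F$ has $f^*=0$.

Suppose that $F$ is a sum of terms $p^2\mu$ with polynomials $p$ and products $\mu$. Each term vanishes on both faces, hence on their affine hulls. Consider the line
\[
 \gamma(\tau)=(x^0,\ y^0+\tau(y^1-y^0)).
\]
Both affine hulls contain $\gamma(0)$. We claim that each term is $O(\tau^2)$ along $\gamma$.

This is clear if $p(\gamma(0))=0$. Otherwise $\mu$ has a factor vanishing on $G\times H$ and a factor vanishing on $G'\times H'$. If one of them is a form of $P_1$, it vanishes at $x^0$, hence along $\gamma$. If they are the same form of $P_2$, it vanishes on $H''$, hence along $\gamma$. If they are different forms of $P_2$, then $\mu$ has two factors vanishing at $\gamma(0)$. This proves the claim. But $F(\gamma(\tau))=\varepsilon\tau$, a contradiction.
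\end{proof}

\begin{example}
With subscripts now denoting coordinates, consider the trapezoid and the truncated pyramid
\[
 \{1\le x_2\le2,\ |x_1|\le x_2\},\qquad \{1\le y_3\le2,\ |y_1|\le y_3,\ |y_2|\le y_3\}.
\]
Both are simple. Up to scaling, \eqref{eq:bad} gives
\[
 F=2x_2y_3-x_1(y_1+y_2)+y_1-y_2 .
\]
This function is nonnegative because $|y_1+y_2|+|y_1-y_2|\le2y_3$. It has no certificate, and the obstruction is at the origin, which is infeasible.

The example also shows that the level in Theorem~\ref{thm:main}(1) cannot be bounded in terms of the combinatorial types. Generic small changes of the right-hand sides make both polytopes nondegenerate. If one level were exact along a sequence of such changes tending to zero, then evaluation at an interior point would bound the coefficients of the certificates. A limit would give $F\in S$.
\end{example}

\subsection{The rate of convergence}
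We construct approximate barycentric coordinates of degree $O(n)$ with a remainder of size $O(1/n)$. The remainder itself certifiably satisfies the homogenized constraints. As a result, only products of two remainders contribute to the error.

In this subsection $n\ge1$ is an integer parameter, and $C$ denotes constants depending only on the polytopes. We write $p\preceq q$ if $q-p\in S_{Cn}$. A bounded number of such relations can be chained, added, and multiplied by elements of $S_{Cn}$, at the cost of increasing $C$.

Let $P\subseteq\R^d$ have the facet forms $g=(g_1,\ldots,g_m)$. Let $W\subseteq\R^m$ be the linear span of $g(\R^d)$, and let $\Delta\subseteq\R^m$ be the standard simplex. Then $W\cap\Delta=g(P)$.

\begin{lemma}\label{lem:bary}
For every $n$ there is a finite decomposition $g=\sum_{a\in A}w_ap_a$ with the following properties. Each $p_a$ is a point of $\Delta$, each $w_a$ is a positive multiple of a product, and
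\begin{enumerate}
\item $1\le\deg w_a\le Cn$,
\item $T:=\sum_a(\deg w_a)\,w_a\preceq C$,
\item $p_a\in W$ whenever $\deg w_a\le n$.
\end{enumerate}
\end{lemma}

The proof follows the double description step that Tawarmalani~\cite{tawar} uses to build rational barycentric coordinates. We replace its division by a truncated geometric series. One can read this as rejection sampling, as in Bernoulli factories~\cite{nps}, with $T$ the expected number of samples.

\begin{proof}
We impose the linear equations of $W$ in (3) one at a time, keeping the points $p_a$ in a finite set independent of $n$. We start with $w_j=g_j$ and the unit vectors $p_j$, so that $T=1$. Note that always $\sum_aw_a=1$.

Let $\beta=0$ be the next equation, scaled so that $|\beta|<1$ on $\Delta$. Put $b_a=\beta(p_a)$, and split $A$ into $A_+,A_0,A_-$ by the sign of $b_a$. The nonzero $|b_a|$ are at least some $\gamma>0$ independent of $n$. Since $\beta(g)=0$,
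\[
 N:=\sum_{a\in A_+}b_aw_a=\sum_{a\in A_-}|b_a|w_a,
 \qquad\text{and so}\qquad\sum_{a\in A_\pm}w_a\preceq N/\gamma .
\]
Put $w_a'=(1-\max\{b_a,0\})w_a$, so that $\sum_aw'_a=1-N$.

For a word $u=a_1\cdots a_s$ over $A$, put $w'_u=w'_{a_1}\cdots w'_{a_s}$. Let $U$ be the finite set of words with $\deg w'_u\le n$, including the empty word. Let $\partial U$ be the set of words $ua\notin U$ with $u\in U$ and $a\in A$. Set
\[
 R=\sum_{u\in U}w'_u,\qquad E=\sum_{u\in\partial U}w'_u,
\]
and let $R',E'$ be the same sums with each term multiplied by its degree. Concatenation is a bijection from $U\times A$ onto the set of nonempty words in $U\cup\partial U$. Summing over it, first without and then with the degree factors, gives
\begin{equation}\label{eq:wald}
 NR+E=1,\qquad NR'+E'=R\sum\nolimits_a(\deg w_a)w'_a\preceq RT .
\end{equation}

The new decomposition consists of the following pairs of a weight and a point:
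\begin{align*}
 &(w_a,\ p_a), && a\in A_0,\\
 &\Big((b_a+|b_{a'}|)\,w_aw_{a'}w'_u,\ \ \frac{|b_{a'}|p_a+b_ap_{a'}}{b_a+|b_{a'}|}\Big), && a\in A_+,\ a'\in A_-,\ u\in U,\\
 &(w_aw'_u,\ p_a), && a\in A_+\cup A_-,\ u\in\partial U .
\end{align*}
For $a\in A_+\cup A_-$, the total coefficient of $p_a$ is $w_a(NR+E)=w_a$. So this is again a decomposition of $g$, and (1) holds.

A weight of degree at most $n$ occurs only in the first two lines, and it involves only old weights of degree at most $n$. Its point therefore satisfies the earlier equations and also $\beta=0$.

For (2), the contributions of the three lines to the new sum are bounded in the order $\preceq$ by
\[
 T,\qquad 2TNR/\gamma+2N^2R'/\gamma^2,\qquad TE+2NE'/\gamma .
\]
By \eqref{eq:wald}, we have $TNR+TE=T$ and $N^2R'+NE'\preceq NRT\preceq T$. So the new sum is $\preceq CT\preceq C$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main} (3)]
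Apply Lemma~\ref{lem:bary} to each $P_i$. Split its vector of facet forms as $g^i=s^i+e^i$, where $s^i$ collects the terms of degree at most $n$. Both parts take values in the corresponding space $W_i$, and their coordinates lie in $S_{Cn}$. Writing $|\cdot|$ for the sum of the coordinates, we have
\[
 |s^i|\preceq1,\qquad |e^i|\preceq T/n\preceq C/n .
\]

Write $F=\Phi(g^1,\ldots,g^l)$ with a multilinear form $\Phi$. By equivalence of norms, we can choose its coefficients to be at most $M:=C\max_\P F$ in absolute value. Expand $\Phi(s^1+e^1,\ldots,s^l+e^l)$ into terms $\Phi_L$, where $L\subseteq\{1,\ldots,l\}$ lists the positions holding $e^i$.

Each $s^i$ is a combination of points of $g^i(P_i)$ with coefficients in $S_{Cn}$. Hence $\Phi_\emptyset\succeq0$. If all arguments of $\Phi$ except the $i$-th are such points, then by (B) the resulting linear form agrees on $W_i$ with a nonnegative combination of coordinates. Hence also $\Phi_{\{i\}}\succeq0$. If $L$ has at least two elements, then
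\[
 -\Phi_L\preceq M\prod_{i\in L}|e^i|\prod_{i\notin L}|s^i|\preceq CM/n^2 .
\]
Therefore $F+CM/n^2\in S_{Cn}$, which proves the bound for large $k$. The remaining $k\ge l$ are covered by $F+M\in S_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed} (3)]
Let $z=(v,w)\in Z$ have the critical face $G\times H$, and take $z$ as the origin. Then $F=a(x)+b(y)+B(x,y)$, where $B$ is a bilinear form and $a,b$ are linear and nonnegative on $P_1,P_2$, with zero sets $G,H$. In particular, $F=B$ on $G\times H$.

Suppose that $B=\sum c_{gh}\,gh$ on $G\times H$ with $c_{gh}>0$. Delete the terms vanishing on $G\times H$. Since $B$ vanishes for $x=0$ and for $y=0$, all remaining forms are active at $z$. The bilinear form $B-\sum c_{gh}\,gh$ vanishes on $G\times H$. So it is a combination of the facet forms vanishing on $G\times H$, with coefficients that vanish at $z$. By (B), $a+b$ is a strictly positive combination of the same forms. Hence $F\in S^z$. If this applies to every $z\in Z$, then (L) holds, and Theorem~\ref{thm:nns} gives the exponential bound.

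Now suppose that there is no such representation for some $z$. Put $\delta=f_k-f^*$ and restrict a certificate $F+\delta\in S_k$ to $\aff(G\times H)$. Discard the products that vanish identically there, and rescale the inactive forms to have value $1$ at $z$. Each product is its active part times $1+U_1+U_2+\cdots$, where the homogeneous parts $U_1$ and $U_2$ have norms $O(k)$ and $O(k^2)$.

Let $m_j$ be the sum of the coefficients of the products with $j$ active factors. Comparing constant terms gives $m_0=\delta$. Next compare linear terms and evaluate at a relative interior point of $G\times H$. All remaining active forms are positive there, so $m_1=O(k\delta)$.

Finally compare the quadratic terms that are mixed in $x$ and $y$. This shows that $B$ is within distance $O(km_1+k^2m_0)=O(k^2\delta)$ of the cone generated by the restricted products $gh$. That cone is closed and does not contain $B$. Hence $\delta\ge ck^{-2}$ for some $c>0$.
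\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main} (3)]
As before we may assume $l=2$. Let $v\in P_1$ and $w\in P_2$ be nonsimple vertices. By Lemmas~\ref{lem:join} and~\ref{lem:meet}, we can take $G,G'\ni v$ and $H,H'\ni w$ in \eqref{eq:bad}. Then $F(v,\cdot)=0$ and $F(\cdot,w)=0$, so the critical face of $(v,w)$ is $\P$. Since $F\notin S$, Theorem~\ref{thm:fixed}(3) gives the claim.
\end{proof}

The existence of a suitable $F$ in the last proof also follows from the theorem of Aubrun, Lami, Palazuelos and Pl\'avala~\cite{alpp} that the minimal and maximal tensor products of two nonsimplicial cones differ.

\section{Applications}\label{sec:apps}

\subsection{Polytope containment}
Let $P\subseteq\R^d$, $d\ge2$, be a full-dimensional $\HH$-polytope, and let $Q$ be a $\VV$-polytope with the origin in its interior. The polar $Q^\circ$ has the facet inequalities $1-v^Ty\ge0$, where $v$ runs over the vertices of $Q$. We have $P\subseteq Q$ if and only if $1-x^Ty\ge0$ on $P\times Q^\circ$.

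Kellner and Theobald~\cite{kt} obtain certificates if the boundaries are disjoint or the bilinear program has finitely many optimal solutions. Neither condition holds for $P=Q$, the case needed to verify that two descriptions define the same polytope. The next theorem needs no assumption on how the polytopes touch.

\begin{thm}
\begin{enumerate}
\item Let $P$ be nondegenerate, and let any $d+1$ vertices of $Q$ be affinely independent. Then there is a $k$ such that for every affine map $A:\R^d\to\R^d$,
\[
 A(P)\subseteq Q\quad\Longleftrightarrow\quad 1-A(x)^Ty\in S_k .
\]
This applies to all pairs of polygons, including $P=Q$.
\item If $P=Q$ and $1-x^Ty$ has a Schm\"udgen certificate of any degree, then every facet of $P$ is affinely equivalent to a product of simplices.
\end{enumerate}
\end{thm}

\begin{proof}
In (1) the polar $Q^\circ$ is nondegenerate, so Theorem~\ref{thm:main}(1) applies.

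For (2), let $G$ be a facet of $P$ and $w$ the corresponding vertex of $P^\circ$. Every term $p^2\mu$ of the certificate vanishes on $G\times\{w\}$. Its gradient in $y$ is zero there, unless $\mu$ has exactly one factor $1-v^Ty$ with $v\in G$. In that case the gradient is $-v$ times a polynomial in $x$ that is nonnegative on $G$. Thus $x=\sum_{v}\sigma_v(x)v$ on $G$, summed over the vertices of $G$, with polynomials $\sigma_v\ge0$. Pairing with $w$ gives $\sum_v\sigma_v=1$. Both identities extend to $\aff G$.

Each $\sigma_v$ vanishes on every face of $G$ not containing $v$, and hence on the affine hull of that face. So $\aff G_1\cap\aff G_2=\aff(G_1\cap G_2)$ for all faces $G_1,G_2$ of $G$. Now apply Lemma~\ref{lem:meet}; cf.~\cite{wb}.
\end{proof}

\subsection{Constrained games}
Suppose that $l$ players choose strategies from polytopes $P_i$ and all receive the multilinear payoff $f$. The optimal solutions to \eqref{eq:mlp} are the Nash equilibria with the highest payoff.

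Nonsimple strategy polytopes arise naturally. Consider a player who may either opt out or face one of two binary decisions, selected by chance. In sequence form, this player's strategy polytope is a pyramid over a square. For two such players and suitable payoffs, Theorem~\ref{thm:main}(3) shows that level $k$ overestimates the best equilibrium payoff by $\Theta(k^{-2})$.

A perturbation restores finite convergence for all polytopes and payoffs. Replace the forms $g_j$ of each $P_i$ by $g_j+\eta^j$. For small $\eta>0$ the new polytopes are nondegenerate, because every circuit identity $\sum_jc_jg_j=\kappa$ acquires the nonzero constant $\kappa+\sum_jc_j\eta^j$. So some level is exact for the perturbed game. Each perturbed vertex is determined by one of finitely many choices of active constraints. By continuity, if $\eta$ is small enough, the active constraints of any optimal vertex determine at $\eta=0$ a best equilibrium of the original game.

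\end{document}
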